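# The price of randomness for weakly admissible meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge 2$ and consider $d$-variate polynomials spanned by a lower set of $N$ monomials. It is known that order $N\log N$ independent Chebyshev samples form a weakly admissible mesh with comparability constant $O(N^{1/2})$. We ask what the constant really is. For hyperbolic crosses, where sparse grids achieve a polylogarithmic constant, we show that it is almost surely $N^{(d-1)/(2d-1)+o(1)}$. With $N(\log N)^\kappa$ samples, $\kappa>0$, the exponent becomes $(d-1)/(2d-2+\kappa)$, and for $\kappa>1$ no lower set has a larger one. With $N^{1+\epsilon}$ samples the mesh is admissible. Its worst constant over lower sets is $\epsilon^{-(d-1+o(1))/\epsilon}$, where first $N\to\infty$ and then $\epsilon\to0$. The same results hold for trigonometric polynomials.

**Keywords:** Admissible meshes, Hyperbolic crosses, Lower sets, Norming sets, Random sampling

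## 1. Introduction

### 1.1 Background

The comparability constant of a finite set $\mathcal A$ for a function space $V$ is
$$
\mathcal C(\mathcal A,V)=\sup_{0\ne v\in V}\frac{\|v\|_\infty}{\max_{x\in\mathcal A}|v(x)|}.
$$
Given hierarchical spaces $V_n$ of dimensions $N_n$, sets $\mathcal A_n$ form a *weakly admissible mesh* (WAM) with exponents $(a,b)$ if $|\mathcal A_n|=O(N_n^a)$ and $\mathcal C(\mathcal A_n,V_n)=O(N_n^b)$. They form an *admissible mesh* (AM) if $b=0$ [2, 12]. We require these bounds only for large $n$.

Xu and Narayan [12] generate such meshes by independent sampling. Their most favorable examples are complex exponentials with the uniform measure and polynomials with the Chebyshev measure. There, order $N\log N$ samples give every exponent $b>1/2$, for very general index sets. They note that deterministic constructions can do better.

This raises a question: is a positive exponent $b$ an artifact of the analysis, or is it the price of sampling at random? The hyperbolic crosses
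$$
H_n=\Big\{\alpha\in\mathbb N_0^d:\ \prod_{i=1}^d\max\{1,\alpha_i\}\le 2^n\Big\},\qquad |H_n|\asymp 2^nn^{d-1},
$$
are a natural test, since sparse grids with $O(N)$ points have constant $O((\log N)^{d-1})$ for them; see [4, Theorem 1.1] with $\varepsilon=1/n$. We show that the price is real, and we compute it.

### 1.2 Contributions of this paper

A finite set $\Sigma\subset\mathbb N_0^d$ is *lower* if $\beta\le\alpha\in\Sigma$ implies $\beta\in\Sigma$. We consider two settings:

- $V=P_\Sigma=\operatorname{span}\{x^\alpha:\alpha\in\Sigma\}$ on $[-1,1]^d$, sampled from the product Chebyshev measure;
- $V=T_\Sigma=\operatorname{span}\{e^{2\pi i k\cdot x}:(|k_1|,\dots,|k_d|)\in\Sigma\}$ on the torus, sampled uniformly.

Let $\mathcal A$ consist of $M$ independent samples, and put
$$
N=|\Sigma|,\qquad L=\log N,\qquad \lambda=\frac MN,\qquad R=\frac{L}{\log(\lambda L^{2d-2})}.
$$

**Theorem 1.1 (Main results).** *Let $d\ge2$ and $\kappa,\eta>0$. There are $\delta,c,N_0>0$, depending only on $d,\kappa,\eta$, such that the following hold in both settings whenever $\Sigma$ is lower, $N\ge N_0$ and $L^\kappa\le\lambda\le N^\delta$.*

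- *If $\kappa>1$, or if $\Sigma$ is a hyperbolic cross, then with probability at least $1-N^{-2}$,*
$$\mathcal C(\mathcal A,V)\le R^{(d-1+\eta)R}.$$
- *If $\Sigma$ is a hyperbolic cross, then with probability at least $1-N^{-c}$,*
$$\mathcal C(\mathcal A,V)\ge R^{(d-1-\eta)R}.$$

If $\lambda=L^{\kappa+o(1)}$, then $R\log R\sim L/(2d-2+\kappa)$. If $\lambda\sim N^\epsilon$, then $R\to1/\epsilon$. The Borel–Cantelli lemma therefore gives the following.

**Corollary 1.2.** *Let $d\ge2$, let $\Sigma_n$ be strictly increasing lower sets of sizes $N_n$, and let $\mathcal C_n$ be the constant of $M_n$ independent samples. Put $b(\kappa)=\frac{d-1}{2d-2+\kappa}$. Each statement below holds almost surely.*

1. *If $\Sigma_n=H_n$ and $M_n=N_n(\log N_n)^{\kappa+o(1)}$ with $\kappa>0$, then $\mathcal C_n=N_n^{b(\kappa)+o(1)}$.*
2. *For arbitrary $\Sigma_n$ and the same $M_n$ with $\kappa>1$, we have $\mathcal C_n\le N_n^{b(\kappa)+o(1)}$.*
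3. *Let $M_n=\lceil N_n^{1+\epsilon}\rceil$ with $0<\epsilon<\epsilon_0(d,\eta)$. Then eventually $\mathcal C_n\le\epsilon^{-(d-1+\eta)/\epsilon}$. If $\Sigma_n=H_n$, then eventually also $\mathcal C_n\ge\epsilon^{-(d-1-\eta)/\epsilon}$.*

The mesh of [12] has $\kappa=1$. Its true exponent on hyperbolic crosses is thus $(d-1)/(2d-1)$, which is $1/3$ in the plane. In particular, the exponent $1/2$ of [12] cannot be lowered uniformly in $d$. The lower bound also applies to the Lebesgue constant of every linear method that reproduces $V$ from these samples, including least squares.

The closest earlier work is that of Dai and Prymak [4]. For hyperbolic crosses and $N^{1+\epsilon}$ points, they obtain the constant $O(\epsilon^{1-d})$ with explicit points and $\exp(C_d\epsilon^{-d})$ with random points, and they remark on the difference. Part 3 replaces their random bound by the sharp one and extends it to all lower sets. It also shows that a superexponential gap between random and optimal points is unavoidable. The lower bound of Kashin and Temlyakov [7] for $d=2$ (see [4, (1.4)]) applies to all point sets, but forces a constant of order at most $\sqrt L$. We know of no earlier power lower bound for random meshes on hyperbolic crosses.

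Upper bounds can also be derived from general $L_p$ discretization theorems [3, 8], but logarithmic factors in the sample size change the exponent here. Our upper bound combines the double sample of Vapnik and Chervonenkis [11], covering by the perceptron algorithm [9, 13], and a union bound over connected sets as in Bilu and Linial [1]. The kernels are standard in sparse grid approximation [5, 10]. Our lower bound shows that a linear relation among point evaluations must spread under two alternating families of local constraints. A related mechanism appears for Tanner codes over the reals in [6].

Section 2 fixes notation and constructs kernels. Section 3 reduces upper bounds to a counting property, which Sections 4 and 5 verify for large and for logarithmic oversampling. Section 6 proves the lower bound.

| Symbol | Meaning |
|---|---|
| $\mathcal A,\mathcal A'$ | two independent samples of size $M$ |
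| $\omega_s$, $G_n$ | weight of a dyadic box, and the sum of these weights at level $n$ |
| $g_j$, $\psi$ | pieces of a reproducing kernel, and their normalized autocorrelation |
| $\Lambda$ | balance constant of $(\mathcal A,\mathcal A')$ |
| $\Psi_1,\Psi_2$ | averages of weights of boxes that are thin in coordinate 1 or 2 |

## 2. Notation

### 2.1 Function spaces

We identify the torus with $[-\frac12,\frac12)^d$ and write $\mu$ for its Lebesgue measure. The substitution $x^{(i)}\mapsto\cos2\pi x^{(i)}$ carries $\mu$ to the Chebyshev measure. It identifies $P_\Sigma$ with the functions in $T_\Sigma$ that are even in every variable. Hence it suffices to prove upper bounds for $T_\Sigma$ and lower bounds for $P_\Sigma$.

A function $g$ *reproduces* $V$ if $g*v=v$ for all $v\in V$. We write $\tilde g(x)=\overline{g(-x)}$ and $|s|=s_1+\dots+s_d$. Constants $C,c$ may depend on $d$ and on fixed parameters such as $\epsilon$, but never on $\Sigma$, $M$ or $\delta$. In statements about lower sets, $N$ is sufficiently large in terms of the fixed parameters. Then $1/(2\delta)\le R\le L$ whenever $1\le\lambda\le N^\delta$.

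### 2.2 Dyadic boxes

Fix $A\ge2$ and let $\theta=2/A$. For $s\in\mathbb N_0^d$ and $x\in\mathbb R^d$, define
$$
\omega_s(x)=\prod_{i=1}^d\min\{1,|2^{s_i}x^{(i)}|^{-A}\},\qquad G_n=\sum_{|s|=n}\omega_s .
$$
Since $\theta\le1$,
$$
\int_{\mathbb R^d}\omega_s^\theta=4^d2^{-|s|},\qquad \int_{\mathbb R^d}G_n^\theta\le4^d2^{-n}(n+1)^{d-1}.\tag{1}
$$

**Lemma 2.1.** *For integers $n,q\ge1$, $\ \int_{\mathbb R^d}G_n^q\le2^{-n}n^{d-1}(Cq)^{(d-1)q}$.*

*Proof.* A product of $q$ weights $\omega_s$ is at most $\omega_t$, where $t$ is the coordinatewise maximum of their indices. There are at most $(n+1)^{d-1}(r+1)^{d-1}$ indices $t$ with $|t|=n+r$. Each dominates at most $(r+1)^{d-1}$ indices $s$ with $|s|=n$. Hence the integral is at most
$$
4^d2^{-n}(n+1)^{d-1}\sum_{r\ge0}2^{-r}(r+1)^{(d-1)(q+1)},
$$
and the last sum is at most $(Cq)^{(d-1)q}$. ∎

### 2.3 Reproducing kernels for lower sets

**Lemma 2.2.** *For every integer $r\ge1$, the space $T_\Sigma$ is reproduced by some $g$ with $\|g\|_1\le C(1+L/r)^{d-1}$ and $\|g\|_2^2\le C2^{rd}N$, where $C$ depends only on $d$.*

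*Proof.* Fix a smooth even $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\chi_0=\chi$ and $\chi_j(\xi)=\chi(2^{-rj}\xi)-\chi(2^{-r(j-1)}\xi)$ for $j\ge1$. These functions are nonnegative and sum to $1$. Define $\varphi_s$ by $\hat\varphi_s(k)=\prod_i\chi_{s_i}(k_i)$.

Let $e_{-1}=-1$, $e_0=0$ and $e_j=2^{r(j-1)}$ for $j\ge1$, and set
$$
\mathcal L=\{s\in\mathbb N_0^d:(e_{s_1},\dots,e_{s_d})\in\Sigma\},\qquad g=\sum_{s\in\mathcal L}\varphi_s .
$$
If $\chi_j(\xi)\neq0$, then $|\xi|\ge e_j$. So for $s\notin\mathcal L$, the function $\hat\varphi_s$ vanishes at all frequencies of $T_\Sigma$. Thus $g$ reproduces $T_\Sigma$.

The integer boxes $\prod_i(e_{s_i-1},e_{s_i}]$, $s\in\mathcal L$, are disjoint subsets of $\Sigma$ with sides at least $2^{r(s_i-1)-1}$. Therefore
$$
\sum_{s\in\mathcal L}2^{r|s|}\le2^{d(r+1)}N.\tag{2}
$$
As $0\le\hat g\le1$, we obtain $\|g\|_2^2\le\sum_k\hat g(k)\le4^d\sum_{s\in\mathcal L}2^{r|s|}\le C2^{rd}N$.

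The set $\mathcal L$ is lower, and its elements satisfy $s_i\le1+(\log_2N)/r$. The sum over $s_1$ telescopes, leaving at most $C(1+L/r)^{d-1}$ terms of the form
$$
\chi(2^{-rs_1}k_1)\prod_{i\ge2}\chi_{s_i}(k_i).\tag{3}
$$
By Poisson summation, each is the Fourier transform of a function with $L^1$ norm at most $C$. ∎

For logarithmic oversampling we split the kernel according to the volumes of its blocks.

**Lemma 2.3.** *Define $n$ by $2^n\le N/L^{d-1}<2^{n+1}$. There are $g_0,\dots,g_{J-1}$, with $J\le C\log L$, whose sum reproduces $T_\Sigma$ and which satisfy*
$$
\|g_j\|_1\le C2^{-j}L^{d-1},\qquad\|g_j\|_2^2\le CN,\qquad|g_j*\tilde g_j|\le C2^{n+j}G_{n+j}\ \text{ on }[-\tfrac12,\tfrac12)^d.
$$
*For hyperbolic crosses one may take $J\le C$.*

*Proof.* Take $r=1$ above. Put $g_0=\sum_{|s|\le n}\varphi_s$, and for $j\ge1$ let $g_j$ be the sum of $\varphi_s$ over $s\in\mathcal L$ with $|s|=n+j$. The sum of the $g_j$ reproduces $T_\Sigma$.

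By (2), $g_j$ has at most $C2^{-j}L^{d-1}$ terms when $j\ge1$, while $\hat g_0$ is the sum of (3) over $|s|=n$. This gives the two norm bounds and the bound on $J$. If $\Sigma=H_{n'}$, then $|s|\le n'+d$ on $\mathcal L$ and $n'=n+O(1)$, so $J\le C$.

Expand $\hat g_j^{\,2}$ using these representations. The product of the terms indexed by $s$ and $s'$ vanishes unless $|s_i-s_i'|\le1$ for all $i\ge2$, in which case $|s_1-s_1'|<d$. Each $s$ thus contributes boundedly many products $\prod_i\gamma_i(2^{-s_i}k_i)$, with $\gamma_i$ from a fixed finite subset of $C_c^\infty(\mathbb R)$. Poisson summation bounds the corresponding trigonometric polynomial by $C2^{|s|}\omega_s$. ∎

## 3. Balanced samples

Let $V$ be a finite-dimensional space of trigonometric polynomials reproduced by $g_0+\dots+g_{J-1}$. Choose positive numbers $B_j\ge\|g_j\|_1$ and $\Gamma_j\ge\|g_j\|_2^2$. For $p>2$, put
$$
\psi=\frac1J\sum_j\frac{g_j*\tilde g_j}{\Gamma_j},\qquad Q=\frac{p}{p-2}\,10^pJ^{p-1}\sum_j\Gamma_jB_j^{p-2}.
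$$
Note that $|\psi|\le1$ and that $|\psi|$ is even. Let $\mathcal A'$ be an independent copy of $\mathcal A$, and let $\Omega=\mathcal A\cup\mathcal A'$. Almost surely $\Omega$ has $2M$ points.

**Definition 3.1.** A *$k$-term sum* is a function $u=\sum_{m=1}^k\zeta_m\psi(\cdot-y_m)$ with $y_m\in\Omega$ and $\zeta_m\in\{\pm1,\pm i\}$, repetitions allowed. The pair $(\mathcal A,\mathcal A')$ is *$\Lambda$-balanced* if, for every $k$, each $k$-term sum with $|u|\le4$ on $\mathcal A$ satisfies $|u|\ge7$ at no more than $\Lambda k$ points of $\mathcal A'$.

**Theorem 3.2.** *If $p>2$, $\Lambda\ge1$ and $M>2\Lambda Q$, then*
$$
\Pr\big[\mathcal C(\mathcal A,V)>2M^{1/p}\big]\le2\Pr\big[(\mathcal A,\mathcal A')\text{ is not $\Lambda$-balanced}\big].
$$

*Proof.* Give tuples $h=(h_j)$ of $L^2$ functions the Hilbert norm $\|h\|^2=J\sum_j\Gamma_j\|h_j\|_2^2$. The tuples $E_y=\big(\overline{g_j(y-\cdot)}/(J\Gamma_j)\big)_j$ satisfy
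$$
\langle h,E_y\rangle=\sum_j(g_j*h_j)(y),\qquad\langle E_z,E_y\rangle=\psi(y-z),\qquad\|E_y\|\le1 .
$$
If $|\langle h,E_y\rangle|>2$ for some $y\in\Omega$, then $\|h-\zeta E_y\|^2\le\|h\|^2-1$ for a suitable $\zeta\in\{\pm1,\pm i\}$. Repeating this step produces a $k$-term sum $u$ with
$$
k\le\|h\|^2,\qquad|\langle h,E_y\rangle-u(y)|\le2\quad(y\in\Omega).\tag{4}
$$

Now fix $\mathcal A$ and $v\in V$ with $\|v\|_\infty>2M^{1/p}\max_{\mathcal A}|v|$. The upper semicontinuous function $t\mapsto t^p\mu\{|v|\ge t\}$ attains its maximum. Rescale $v$ so that this happens at $t=10$, and put $\nu=\mu\{|v|\ge10\}>0$. Then $\mu\{|v|\ge t\}\le(10/t)^p\nu$ for all $t>0$, and so
$$
\int_{|v|\ge t}|v|^2\,d\mu\le\frac p{p-2}\,10^p\,\nu\,t^{2-p}.
$$
For $a>0$, set $h_j=v\,\mathbf 1\{|v|\ge a/(JB_j)\}$. Since $v=\sum_jg_j*v$,
$$
|v(y)-\langle h,E_y\rangle|\le a\ \text{ for all }y,\qquad\|h\|^2\le Q\nu a^{2-p}.\tag{5}
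$$

Taking $a=\|v\|_\infty/2$ in (5) gives $a\le\|h\|$, hence $\|v\|_\infty^p\le2^pQ\nu$. First, this implies $\|v\|_\infty\le2M^{1/p}$, so $|v|\le1$ on $\mathcal A$. Second, since $\|v\|_\infty\ge10$, it implies $M\nu\ge Q\nu\ge25$. By Chebyshev's inequality, with conditional probability at least $1/2$ the sample $\mathcal A'$ has at least $M\nu/2$ points where $|v|\ge10$.

On that event, apply (5) with $a=1$ and then (4). We get a $k$-term sum $u$ with $k\le Q\nu$ and $|u-v|\le3$ on $\Omega$. Thus $|u|\le4$ on $\mathcal A$, while $|u|\ge7$ at $M\nu/2>\Lambda k$ or more points of $\mathcal A'$. The pair is not $\Lambda$-balanced, and integrating over $\mathcal A$ finishes the proof. ∎

To verify balance, we pair the $i$th points of $\mathcal A$ and $\mathcal A'$ and condition on the $M$ unordered pairs. Independent fair coins then decide which member of each pair lies in $\mathcal A$.

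## 4. Randomized admissible meshes

When $\lambda$ is large, a direct union bound is enough.

**Lemma 4.1.** *With $\Lambda=3\log_2(8M)$, the pair is $\Lambda$-balanced with probability at least $1-\frac12M^{-2}$.*

*Proof.* Condition on the unordered pairs. There are at most $(8M)^k$ sums with $k$ terms. A sum violates balance only if $\{y\in\Omega:|u(y)|\ge7\}$ has more than $\Lambda k$ points and lies entirely in $\mathcal A'$. This has probability at most $2^{-\Lambda k}$. Summing over $k\ge1$ gives the claim. ∎

### 4.1 Arbitrary frequency sets

We first note that for admissible meshes, randomness costs nothing in the exponent $a$.

**Theorem 4.2.** *Let $V$ be spanned by finitely many exponentials $e^{2\pi ik\cdot x}$, $k\in\mathbb Z^d$. Suppose some set of $m$ points has comparability constant at most $B$. If $p\ge3$ and $M>18(10B)^pm\log_2(8M)$, then $\mathcal C(\mathcal A,V)\le2M^{1/p}$ with probability at least $1-M^{-2}$.*

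*Proof.* Every translate of the given set has the same constant. Averaging over translates gives $|v(0)|\le B(\|v_1\|_\infty+m\|v_2\|_1)$ for every measurable splitting $v=v_1+v_2$ of $v\in V$. By the Hahn–Banach theorem, there is $g$ with $\|g\|_1\le B$, $\|g\|_\infty\le Bm$ and $(g*v)(0)=v(0)$ on $V$. By translation invariance, $g$ reproduces $V$. Apply Theorem 3.2 and Lemma 4.1 with $J=1$, $B_0=B$ and $\Gamma_0=B^2m$. ∎

If hierarchical spaces of this kind have an AM with exponent $a$, take $p=\epsilon\log N_n/(2\log(10B))$. It follows that $\lceil N_n^{a+\epsilon}\rceil$ uniform samples almost surely form an AM. The transfer principle in [4, Theorem 5.1] keeps the constant $4B$, but raises the exponent to $a+1$.

### 4.2 Lower sets

**Proposition 4.3.** *Fix $0<\epsilon\le1/(10d)$. If $\Sigma$ is lower and $L^{2d/\epsilon}\le\lambda\le N^{1/2}$, then with probability at least $1-N^{-2}$,*
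$$
\log\mathcal C(\mathcal A,T_\Sigma)\le\frac{1+\epsilon}{1-(d+1)\epsilon}\,(d-1)R\log R+CR .
$$

*Proof.* In this range $R\ge1$ and $L/\log\lambda\le(1+\epsilon)R$. Lemma 2.2 with $r=\lceil\epsilon\log_2\lambda\rceil$ allows $J=1$, $B_0=CR^{d-1}\ge1$ and $\Gamma_0=CN\lambda^{d\epsilon}$. Define $p$ by
$$(10B_0)^p=\lambda^{1-(d+1)\epsilon}.$$
Since $B_0\le CL^{d-1}$, we have $p\ge3$, and therefore $Q\le CN\lambda^{1-\epsilon}$.

For $\Lambda$ as in Lemma 4.1, $2\Lambda Q\le CLM\lambda^{-\epsilon}<M$. Theorem 3.2 gives $\log\mathcal C\le\log2+(\log M)/p$ with the required probability. It remains to use $\log M/\log\lambda\le1+(1+\epsilon)R$. ∎

## 5. Randomized weakly admissible meshes

When $\lambda$ is a power of $L$, the factor $\Lambda\asymp L$ in Lemma 4.1 changes the exponent. At the sample size of [12] it leaves no gain at all. We now reduce this factor to $C\log L$.

**Theorem 5.1.** *Fix $\epsilon,\kappa_1>0$. Let $\Sigma$ be lower and $\lambda=L^{\kappa'}$ with $\kappa'\le\kappa_1$. Assume either that $\kappa'\ge1+\epsilon$, or that $\Sigma$ is a hyperbolic cross and $\kappa'\ge2\epsilon$. Then with probability at least $1-N^{-2}$,*
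$$
\mathcal C(\mathcal A,T_\Sigma)\le2M^{(d-1)/(2d-2+\kappa'-\epsilon)}.
$$

We use the kernels of Lemma 2.3, with $A=4(d-1)$ and
$$
B_j=C2^{-j}L^{d-1},\qquad\Gamma_j=C2^{j/(d-1)}N .
$$
That lemma gives $|g_j*\tilde g_j|\le CN\min\{1,2^jL^{1-d}G_{n+j}\}$. Since $\min\{1,t\}\le t^{1/(d-1)}$, our choice of $\Gamma_j$ yields
$$
|\psi|\le\frac CL\max_{j<J}G_{n+j}^{1/(d-1)}.\tag{6}
$$

**Lemma 5.2.** *If $M\le NL^{\kappa_1}$, then for this $\psi$ the pair is $(C\log L)$-balanced with probability at least $1-N^{-3}$.*

*Proof of Theorem 5.1.* Take $p=2+(\kappa'-\epsilon)/(d-1)$, which stays in a compact subset of $(2,\infty)$. Then
$$
Q\le CJ^{p-1}NL^{\kappa'-\epsilon}\sum_{j<J}2^{j(1+\epsilon-\kappa')/(d-1)} .
$$
Under the first assumption the sum is at most $J$. Under the second it is bounded, because $J\le C$. In both cases $Q\le C(\log L)^pML^{-\epsilon}$. Theorem 3.2 therefore applies with $\Lambda=C\log L$. ∎

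### 5.1 Proof of Lemma 5.2

*Step 1: row sums.* Let $Z$ be uniform on the torus and put $Y=L|\psi(Z)|$. By (6) and (1), where now $\theta=1/(2d-2)$,
$$\mathbb E|\psi(Z)|^{1/2}\le L^{2d}/N.$$
By (6), Lemma 2.1 and Markov's inequality with $q$ a small multiple of $t$,
$$
\Pr[Y\ge t]\le L^{2d}N^{-1}e^{-2ct}\qquad(t\ge C).
$$
We may thus choose $C_1\ge1$ so that $\mathbb E\,e^{cY}\mathbf 1\{Y>C_1\log L\}\le1/M$. Put
$$
\tau=\frac{C_1\log L}{L},\qquad D=L^{\kappa_1+2d+1}.
$$

Condition on one point $y\in\Omega$, and write $\psi_z=|\psi(z-y)|$. The other points are independent and uniform, so
$$
\mathbb E\exp\Big(cL\sum_{z\ne y}\psi_z\mathbf 1\{\psi_z>\tau\}\Big)\le e^2,\qquad
\mathbb E\exp\Big(\sum_{z\ne y}\psi_z^{1/2}\Big)\le\exp(4L^{\kappa_1+2d}).
$$
The second estimate uses $e^t\le1+2t$ on $[0,1]$. Apply Markov's inequality and a union bound over $y$, and add the term $z=y$. Outside an event of probability $CMN^{-5}$, every $y\in\Omega$ satisfies
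$$
\sum_{z\in\Omega}\psi_z\mathbf 1\{\psi_z>\tau\}\le C,\qquad\sum_{z\in\Omega}\psi_z^{1/2}\le D.\tag{7}
$$

From now on, condition on unordered pairs for which (7) holds. Let $\psi^\circ=\psi\,\mathbf 1\{D^{-2}\le|\psi|\le\tau\}$, and call $y,z\in\Omega$ *neighbors* if $\psi^\circ(z-y)\ne0$. By (7), each point has at most $D^2$ neighbors, and
$$
\sum_{z\in\Omega}|(\psi-\psi^\circ)(z-y)|\le C_2\qquad(y\in\Omega).\tag{8}
$$

*Step 2: counting clusters.* Call two terms $(y,\zeta)$ and $(y',\zeta')$ *adjacent* if $y=y'$ or if $y$ and $y'$ have a common neighbor. A *cluster* is a connected multiset of terms.

A cluster of size $k$ can be encoded by a tour of a spanning tree with $2k-2$ steps. At each visit we record the point, together with $\zeta$ if the term is new and $0$ otherwise. Hence there are at most $2M(10D^4)^{2k}$ clusters of size $k$.

For a cluster $\mathcal K$, put
$$
S_{\mathcal K}=\Big\{z\in\Omega:\Big|\sum_{(y,\zeta)\in\mathcal K}\zeta\,\psi^\circ(z-y)\Big|\ge6\Big\}.
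$$
Since $|\psi^\circ|\le\tau$, this set is empty unless $k=|\mathcal K|\ge1/\tau$. For such $k$ we have $L\le C_1k\log L$, so the number of clusters is at most $\exp(Ck\log L)$. This is the source of the gain: the cost of locating a cluster is shared among its many terms.

For a fixed $S\subset\Omega$, let $W=|S\cap\mathcal A'|-3|S\cap\mathcal A|$. A pair with one point in $S$ contributes the factor $\frac12(\frac32+\frac8{27})<1$ to $\mathbb E(3/2)^W$. A pair with both points in $S$ contributes $4/9$. Thus $\Pr[W>t]\le(2/3)^t$.

For a large constant $C_3$, a union bound now shows that all clusters satisfy
$$
|S_{\mathcal K}\cap\mathcal A'|\le3|S_{\mathcal K}\cap\mathcal A|+C_3|\mathcal K|\log L,\tag{9}
$$
except with probability at most $\sum_{k\ge1/\tau}\exp(-4C_1k\log L)\le2N^{-4}$.

*Step 3: balance.* Assume (9), and let $u$ be a $k$-term sum with $|u|\le4$ on $\mathcal A$. Let $u^\circ$ be the same sum with $\psi^\circ$ in place of $\psi$, and put $S=\{z\in\Omega:|u^\circ(z)|\ge6\}$. By (8), $|u-u^\circ|>1$ at no more than $C_2k$ points of $\Omega$. In particular, $|S\cap\mathcal A|\le C_2k$.

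Split the terms of $u$ into connected components. No point is a neighbor of terms in two different components, so $S$ is the disjoint union of the corresponding sets $S_{\mathcal K}$. Summing (9) gives
$$
|\{z\in\mathcal A':|u(z)|\ge7\}|\le C_2k+|S\cap\mathcal A'|\le(4C_2+C_3\log L)\,k .
$$
The two exceptional events have total probability at most $N^{-3}$. ∎

## 6. Lower bounds for hyperbolic crosses

**Theorem 6.1.** *Fix $0<\epsilon<1/10$. There is $\delta>0$ such that, for $\Sigma=H_n$ and $1\le\lambda\le N^\delta$, with probability at least $1-N^{-\epsilon}$,*
$$
\log\big(1+\mathcal C(\mathcal A,P_\Sigma)\big)\ge(1-9\epsilon)(d-1)R\log R-CR .
$$

The proof follows a linear relation among point evaluations outward from the origin. Each step forces its $\ell^1$ mass to grow by a factor of about $R^{d-1}$, and about $R$ steps are possible before the sample is exhausted.

Fix an even integer $A\ge2/\epsilon$, so that $\theta\le\epsilon$. Since $P_\Sigma$ consists of functions that are even in every variable, we may take the samples $X_1,\dots,X_M$ uniform on $[0,\frac12]^d$. Put $X_0=0$. For $\sigma\in\{1,2\}$, define
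$$
\mathcal S_\sigma=\{s:|s|=n,\ s_\sigma\ge(1-\epsilon)n\},\qquad\Psi_\sigma=\frac1{|\mathcal S_\sigma|}\sum_{s\in\mathcal S_\sigma}\omega_s .
$$
Then $|\mathcal S_\sigma|\ge cn^{d-1}$ and $0\le\Psi_\sigma\le1$.

### 6.1 Linear relations and alternating walks

**Lemma 6.2.** *If $\mathcal C=\mathcal C(\mathcal A,P_\Sigma)$ is finite, there are $c_0=-1,c_1,\dots,c_M$ with $\sum_l|c_l|\le1+\mathcal C$ and*
$$
|c_i|\le C_0\sum_{l\ne i}\Psi_\sigma(X_l-X_i)\,|c_l|\qquad(0\le i\le M,\ \sigma=1,2).\tag{10}
$$
*Here $C_0\ge1$ depends only on $d$ and $\epsilon$.*

*Proof.* The Hahn–Banach theorem gives coefficients with the stated sum and with $\sum_{l=0}^Mc_lv(X_l)=0$ for all $v\in P_\Sigma$. Consider the Jackson kernels
$$
K_j(t)=\Big(\frac{\sin\pi q_jt}{q_j\sin\pi t}\Big)^A,\qquad q_j=\lceil2^j/A\rceil .
$$
They are even and nonnegative, have degree at most $2^j$, and satisfy $K_j(0)=1$. Moreover, $K_j(t)\le C\min\{1,(2^j\operatorname{dist}(t,\mathbb Z))^{-A}\}$. The function
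$$
v(x)=\frac1{|\mathcal S_\sigma|}\sum_{s\in\mathcal S_\sigma}\prod_{m=1}^d\Big(K_{s_m}(x^{(m)}-X_i^{(m)})+K_{s_m}(x^{(m)}+X_i^{(m)})\Big)
$$
belongs to $P_\Sigma$ and has $v(X_i)\ge1$. For $t,t'\in[0,\frac12]$ we have $\operatorname{dist}(t+t',\mathbb Z)\ge|t-t'|$. Hence $0\le v(X_l)\le C_0\Psi_\sigma(X_l-X_i)$. Inserting $v$ into the relation proves (10). ∎

Let $\sigma_t=1$ for odd $t$ and $\sigma_t=2$ for even $t$. A *walk* of length $j$ is a sequence $i_0=0,i_1,\dots,i_j$ in $\{0,\dots,M\}$ with $i_t\ne i_{t-1}$. Its $t$th step has *type* $\sigma_t$, and its weight is
$$
w=\prod_{t=1}^j\Psi_{\sigma_t}(X_{i_t}-X_{i_{t-1}}).
$$
A walk is *heavy* if $w\ge4^{-n}$, and *simple* if its indices are distinct. Put
$$
\Delta=8^d(n+1)^{d-1}2^{-n}M\asymp\lambda L^{2d-2},
$$
and let $\ell$ be the largest integer with $\Delta^\ell\le2^{(1-8\epsilon)n}$. For small $\delta$, we have $(1-9\epsilon)R\le\ell\le R\le n$. Finally, put $T=\lceil1/\epsilon\rceil+1$.

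**Lemma 6.3.** *With probability at least $1-N^{-\epsilon}$, all of the following hold.*

1. *There are at most $2^n$ heavy walks of length at most $\ell$.*
2. *At most $T^\ell$ heavy walks of length $\ell$ end at any given index.*
3. *Every heavy walk of length $\ell$ has weight at most $e^{CR}R^{-(d-1)\ell}$.*

*Proof of Theorem 6.1.* Assume these conclusions and that $\mathcal C<\infty$. Starting from $|c_0|=1$, apply (10) repeatedly with alternating $\sigma$. Stop a walk when it reaches length $\ell$ or first ceases to be heavy.

By part 1, the stopped walks that are not heavy and end at a given index have total weight at most $2^n4^{-n}$. Parts 2 and 3 bound the others. Therefore
$$
1\le C_0^\ell\big(T^\ell e^{CR}R^{-(d-1)\ell}+2^{-n}\big)(1+\mathcal C).
$$
Since $\lambda\ge1$, we have $(d-1)\ell\log R\le(d-1)R\log L\le L/2\le n\log2$. So $2^{-n}\le R^{-(d-1)\ell}$, and the theorem follows on taking logarithms. ∎

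### 6.2 Proof of Lemma 6.3

Every segment of a heavy walk has weight at least $4^{-n}$. Since $\Psi_\sigma(x)\le|2^{(1-\epsilon)n}x^{(\sigma)}|^{-A}$, a step of type $\sigma$ in a heavy walk changes coordinate $\sigma$ by at most
$$\rho=2^{-(1-2\epsilon)n}.$$

Let $Z$ be uniform on $[0,\frac12]^d$. For all $y\in\mathbb R^d$ and $\xi\in\mathbb R$,
$$
M\,\mathbb E\,\Psi_\sigma(Z-y)^\theta\le\Delta,\qquad
M\,\mathbb E\Big[\Psi_\sigma(Z-y)^\theta\,\mathbf 1\{|Z^{(3-\sigma)}-\xi|\le2\rho\}\Big]\le\Delta\,2^{-(1-3\epsilon)n}.\tag{11}
$$
The first bound follows from (1). In the second, the integral in coordinate $3-\sigma$ is at most $4\rho$ instead of $4\cdot2^{-s_{3-\sigma}}$, and $s_{3-\sigma}\le\epsilon n$ on $\mathcal S_\sigma$.

Condition on $X_0$ and on any fixed set of sample points. Consider segments of a prescribed length between $1$ and $\ell$, with prescribed types, that start at a given conditioned point and then visit distinct unconditioned points. Use $\mathbf 1\{w\ge4^{-n}\}\le2^{2\epsilon n}w^\theta$ and integrate from the last point backwards with (11). This gives two bounds.

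- **(a)** The expected number of such segments of weight at least $4^{-n}$ is at most $2^{2\epsilon n}\Delta^\ell\le2^{(1-6\epsilon)n}$.
- **(b)** Suppose the last step has type $\sigma$, and also require coordinate $3-\sigma$ of the endpoint to be within $2\rho$ of a given number. Then the expected number is at most $2^{-3\epsilon n}$.

*No returns.* By (b), with probability at least $1-n^22^{-3\epsilon n}$, every simple heavy walk of length $1\le j\le\ell$ satisfies
$$
\big|X_{i_j}^{(\sigma_{j+1})}-X_{i_t}^{(\sigma_{j+1})}\big|>2\rho\qquad\text{for all }t<j.\tag{12}
$$
On this event, a further step to an earlier index cannot keep the walk heavy. By induction, all heavy walks of length at most $\ell$ are simple.

*Part 1.* By (a) and Markov's inequality, the number of simple heavy walks of length at most $\ell$ exceeds $2^n$ with probability at most $(n+1)2^{-6\epsilon n}$.

*Part 2.* Assume (12). Suppose that for some $1\le j\le\ell$ there are heavy walks $P_1,\dots,P_T$ of length $j$ whose endpoints are distinct and pairwise within $2\rho$ in coordinate $\sigma_{j+1}$. By (12), the endpoint of one of these walks cannot lie on another.

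Put $P_1'=P_1$. For $a\ge2$, let $P_a'$ be the final segment of $P_a$ that starts at its last vertex in $P_1'\cup\dots\cup P_{a-1}'$. This segment has at least one step and weight at least $4^{-n}$. All its vertices after the first are distinct and new.

Given $j$ and the earlier segments, there are at most $2Tn^2$ choices for the starting vertex and length of $P_a'$, and the length determines the types. Its last step has type $\sigma_j$, and its endpoint is within $2\rho$ of that of $P_1$ in coordinate $\sigma_{j+1}$. So (b) applies to $P_T',\dots,P_2'$ in turn, and (a) applies to $P_1'$. The expected number of such systems of segments is at most
$$
n\,2^n\big(2Tn^22^{-3\epsilon n}\big)^{T-1}\le n2^{-n}.
$$

If no such system exists, trace a heavy walk backwards from a given endpoint. Given $i_{j+1}$, the index $i_j$ is the endpoint of a heavy walk of length $j$, and $X_{i_j}$ lies within $\rho$ of $X_{i_{j+1}}$ in coordinate $\sigma_{j+1}$. There are fewer than $T$ such indices, which proves part 2.

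*Part 3.* Let $q=\lceil\log\Delta\rceil$, so that $n/q\asymp R$. Since $\Psi_\sigma\le Cn^{1-d}G_n$, Lemma 2.1 gives
$$
M\,\mathbb E\,\Psi_\sigma(Z-y)^q\le\Delta\,(Cq/n)^{(d-1)q}.
$$
The sum of $w^q$ over simple walks of length $\ell$ thus has expectation at most $2^n(Cq/n)^{(d-1)q\ell}$. With probability at least $1-2^{-n}$, every such walk satisfies
$$
w\le4^{n/q}(Cq/n)^{(d-1)\ell}\le e^{CR}R^{-(d-1)\ell}.
$$
The four exceptional events have total probability at most $Cn^22^{-3\epsilon n}\le N^{-\epsilon}$. ∎

### 6.3 Proof of Theorem 1.1

Choose $\epsilon$ small in terms of $d$, $\kappa$ and $\eta$. For $\lambda=L^{\kappa'}$ with $\kappa\le\kappa'\le2d/\epsilon$, the upper bound follows from Theorem 5.1, because uniformly in this range
$$
\log M\sim L,\qquad R\log R\sim\frac{L}{2d-2+\kappa'} .
$$
For larger $\lambda$ it follows from Proposition 4.3. The lower bound follows from Theorem 6.1. In these last two cases, take $\delta$ small enough that $R\ge1/(2\delta)$ makes the term $CR$ negligible compared with $\eta R\log R$. ∎
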